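# What convergence diagnostics can certify when a genomic dataset is randomized by switching

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** Binary genomic datasets are randomized with a switching algorithm that preserves row and column sums. Run lengths are chosen by monitoring simple statistics, such as the Jaccard similarity to the original data. We ask how much such monitoring proves.

**Results:** Consider any dataset with $M$ alterations. If all sums of functions of at most $q$ genes decorrelate within $T$ steps, then the relaxation time is $O(T+M^2/q)$. Explicit datasets show that the term $M^2/q$ is optimal for $q$ up to order $M^{1/4}$. Hence no bounded order certifies more than a constant-factor improvement on the worst-case bound. In a four-gene example, the Jaccard index reaches its stationary value within the BiRewire bound, while a mutual exclusivity $P$-value that tends to zero is reported as tending to one. We also give a guarantee that needs no monitoring: the relaxation time has order $M$ whenever a slack computed from the margins is at least a fixed fraction of $M$.

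**Supplementary information:** Complete proofs follow the Conclusions.

## 1 INTRODUCTION

Genes in a common cancer pathway tend to be altered in different patients. To assess this mutual exclusivity (ME), Ciriello *et al.* (2012) count the samples covered by a gene set and compare the count with its distribution over binary matrices having the observed row and column sums. These matrices are generated by the switching algorithm (Milo *et al.*, 2003), and the user must decide how long to run it.

Gobbi *et al.* (2014) based this decision on the Jaccard index (JI). They asked that the similarity between the original and the rewired matrix reach a plateau, and that the plateau match the similarity between two random matrices. They proposed these conditions as sufficient for randomization. A mean-field calculation then gave the bound implemented in BiRewire,

$$N=\frac{M}{2(1-d)}\ln\big((1-d)M\big),\tag{1}$$

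where $M$ is the number of ones and $d$ is their density. Related stopping rules monitor individual edges (Ray *et al.*, 2012; Stanton and Pinar, 2012) or degree assortativity (Dutta *et al.*, 2021).

Rigorous bounds are of a different kind. Fu *et al.* (2026) proved the conjecture of Kannan *et al.* (1999) that switching mixes rapidly for all margins. Their inequality gives relaxation time $O(M^2)$. The optimal order $M$ was obtained for regular bipartite graphs whose degree is at most a small power of their size (Tikhomirov and Youssef, 2023). For simple graphs with maximum degree $\Delta$ and $M\ge C\Delta^8$, Robertson (2026) proved mixing in $O(\Delta^2M\log M)$ steps.

These results do not say whether the monitored statistics detect slow convergence when it occurs. Diagnostics can be defeated by suitably designed Markov chains (Bhatnagar *et al.*, 2011; Smola, 2026), but here the chain is fixed and only the margins vary.

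In this article we

(i) determine, up to a constant factor and for $q$ up to order $M^{1/4}$, the relaxation time that statistics of $q$ genes can certify;

(ii) show that the Jaccard conditions do not protect ME $P$-values;

(iii) identify a quantity that extends the factor $(1-d)M$ in Equation (1) to arbitrary margins, and prove linear relaxation whenever it has order $M$.

## 2 METHODS

Let $\Omega$ be the set of $m\times n$ binary matrices with row sums $r_1\ge\dots\ge r_m$ and column sums $c_1\ge\dots\ge c_n$. Rows are samples and columns are genes. We assume $|\Omega|\ge2$. Expectations, norms and inner products refer to the uniform distribution $\pi$.

A switching step selects one of the $\kappa=\binom M2$ pairs of ones uniformly. If the pair is $(i,j),(i',j')$ and the entries $(i,j'),(i',j)$ are zero, the four entries are flipped. Otherwise nothing changes. Write $X\sim Y$ for matrices that differ by a switch, and put

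$$Lf(X)=\sum_{Y\sim X}\big(f(X)-f(Y)\big).$$

The transition matrix is $I-L/\kappa$, and it is irreducible (Ryser, 1957). If $\lambda$ is the smallest positive eigenvalue of $L$, the *relaxation time* is $t_{\rm rel}=\kappa/\lambda$.

A statistic has *order $q$* if it is a sum of functions, each depending on at most $q$ genes. Let $\mathcal V_q$ be the space of these statistics. Edge indicators and assortativity have order 1. So does the number $x$ of ones shared with a fixed matrix, which determines $JI=x/(2M-x)$. The coverage of $q$ genes has order $q$, as does every polynomial of degree $q$ in the entries.

To avoid periodicity, we measure autocorrelation after a Poisson number of steps with mean $k$. For a centred statistic $f\ne0$ it equals

$$\rho_f(k)=\langle f,e^{-kL/\kappa}f\rangle/\|f\|^2 .$$

Let $t_q$ be the least $k$ such that $\rho_f(k)\le1/e$ for every such $f\in\mathcal V_q$. This is the lag reported by an ideal diagnostic that monitors all statistics of order $q$ without sampling error. Monitoring all statistics gives $t_{\rm rel}$, so $t_q\le t_{\rm rel}$.

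Finally, define the *slack* of the margins by

$$\tau=\min_{0\le a\le c_1,\ 0\le b\le r_1}\Big(M+ab-\sum_{i\le a}r_i-\sum_{j\le b}c_j\Big).\tag{2}$$

The expression in brackets is an entry of the structure matrix of Ryser (1960).

## 3 RESULTS

### 3.1 What statistics of order $q$ certify

**Theorem 1.** *Let $q\ge1$ be an integer.*

*(a) For all margins,*
$$t_{\rm rel}\le\max\Big\{2t_q,\ \frac{4\kappa}{q+1}\Big\}.$$

*(b) For every integer $h\ge2002q$ there are margins with $M=\binom q2h^2+4qh+2$ such that*
$$t_q\le\frac{36\kappa}{h-2}\qquad\text{and}\qquad t_{\rm rel}\ge\frac{\kappa}{48q}.$$

*(c) For the margins in (b), there is an initial matrix with the following property. After a Poisson number of steps with mean $k$, the total variation distance from $\pi$ is at least $1/2-12qk/\kappa$. At the same time, the joint law of any $q$ genes is within total variation distance*
$$2qh\,e^{-(h-2)k/\kappa}+\frac{12qk}{\kappa}+\frac{56q}{h-2}$$
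*of its law under $\pi$.*

Thus order $q$ measures the relaxation time to within a factor of two whenever that time exceeds $4\kappa/(q+1)$. It can miss a relaxation time of $\kappa/(48q)$ by an arbitrarily large factor. Taking $h/q$ to be a large constant shows that this threshold is sharp even when $q$ has order $M^{1/4}$.

For $q=1$, every monitored statistic decorrelates in $O(M)$ steps, while $t_{\rm rel}$ is within a factor 24 of the universal upper bound $\kappa/2$. For fixed $q\ge2$, the two time scales are $O(M^{3/2})$ and $\Omega(M^2)$. Part (c) gives the corresponding separation for burn-in from a fixed dataset.

Part (a) follows from an approximation inequality valid for all margins (**Proposition 1** of the proof):

$$\min_{g\in\mathcal V_q}\|f-g\|^2\le\frac{\langle f,Lf\rangle}{q+1}.\tag{3}$$

In parts (b) and (c), a matrix encodes two paths through a sequence of large classes of nodes. The nodes on the paths change quickly, but the matching between their endpoints changes slowly. That matching is independent of any $q$ genes.

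### 3.2 The Jaccard plateau and mutual exclusivity

The slow statistic can be the one being tested. Let $G$ have four genes and $m$ samples, as in Table 1. Genes 1 and 3 are perfectly mutually exclusive and cover every sample. Here $M=2m$ and $d=1/2$, so Equation (1) gives $N=2m\ln m$.

**Table 1.** A dataset with two alterations per sample

| Altered genes | Number of samples |
|---|---|
| 1, 2 | $m-2s$ |
| 2, 3 | $s$ |
| 1, 4 | $s$ |

Write $G^{(k)}$ for the result of exactly $k$ switching steps from $G$.

**Theorem 2.** *Let $m,s\to\infty$ with $s^2\ln m=o(m)$. Let $k\ge N$ and $k=o(m^2/s^2)$.*

*(a) With probability tending to one, each of the following pairs has Jaccard index exactly $(M-4s)/(M+4s)$: $G$ and $G^{(k)}$; two independent copies of $G^{(k)}$; $G$ and a uniform matrix; two independent uniform matrices.*

*(b) The coverage $P$-value of genes 1 and 3 is at most $2^{-s}$ for large $m$. When it is computed from the law of $G^{(k)}$ in place of $\pi$, it tends to one.*

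The Jaccard index therefore plateaus at the correct level and at the predicted time. Even so, the rewired matrices retain the entire ME signal. The plateau can persist in this way for $M^{2-\varepsilon}$ steps, for any fixed $0<\varepsilon<1$.

### 3.3 A guarantee computed from the margins

**Theorem 3.**

*(a) For every $\delta>0$ there is a constant $C(\delta)$ such that all margins with $\tau\ge\delta M$ satisfy*
$$(M-1)/8\le t_{\rm rel}\le C(\delta)M.$$

*(b) In any matrix one can change at most $3\tau$ entries, and append two rows and two columns holding at most $2(r_1+c_1+1)$ ones, so that the new margins have $\lambda=2$, the least possible value. The maximum row and column sums increase by at most two.*

The hypothesis in (a) covers several regimes.

1. Equation (2) gives $\tau\ge M-r_1c_1$. For constant row sums and constant column sums, $\tau=(1-d)M$, and Equation (1) reads $N=(M^2/2\tau)\ln\tau$.
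2. We also have $\tau\ge M-\sum_{i\le c_1}r_i-\sum_{j\le r_1}c_j$. This applies to heavy-tailed margins even when $r_1c_1$ is much larger than $M$.
3. If a real matrix with the same margins has all entries in $[\eta,1-\eta]$, then $\tau\ge\eta(m-c_1)(n-r_1)\ge\eta^3M$.

Consider a sequence of datasets with $r_1+c_1=o(M)$. The property $\tau=\Omega(M)$ survives any $o(M)$ edits that raise the maximum sums by at most two. By Theorem 3, it is therefore necessary and sufficient for linear relaxation to survive all such edits, including edits in appended rows and columns.

There is also a consequence for $P$-values. Let $p(G)$ be the exact coverage $P$-value of a fixed gene set. Let $p_k(G)$ be the value obtained after a Poisson number of steps with mean $k$. Coverage takes at most $M+1$ values, and summing the spectral bound over the corresponding thresholds gives

$$\mathbb E_{G\sim\pi}\big(p_k(G)-p(G)\big)^2\le(M+1)e^{-2k/t_{\rm rel}}.$$

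When $\tau\ge\delta M$, a run of order $M\ln M$ thus gives any prescribed inverse-polynomial accuracy for most datasets with those margins.

## 4 CONCLUSIONS

Statistics of $q$ genes certify the relaxation time of the switching algorithm down to order $M^2/q$. For $q$ up to order $M^{1/4}$, they cannot in general certify more. A Jaccard plateau is consequently insufficient to establish randomization, even for a test on two genes. Linear slack provides a guarantee that can be checked before the chain is run.

The counterexamples are constructed datasets. They do not imply that the analyses of Gobbi *et al.* (2014) were inaccurate. Theorem 3 bounds the relaxation time and does not establish an $O(M\ln M)$ burn-in from every initial matrix. Its constant is too large for practical use. Whether $t_{\rm rel}=O(M^2/\tau)$ for all margins with $\tau>0$ remains open here.

## SUPPLEMENTARY MATERIAL

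### S1 Resampling pairs of rows

Let $R_i$ be the set of columns in which row $i$ has a one. For a pair of rows $\theta=\{i,k\}$, a *fibre* is a set of matrices agreeing outside $\theta$. Let $\Pi_\theta f$ be $f$ minus its average on the fibre. This defines an orthogonal projection, and the projections for disjoint pairs commute.

For a set $S$ of rows, put $H_S=\sum_{\theta\subset S}\Pi_\theta$. We write $H$ when $S$ contains all rows. We use two known results.

**Three-row inequality** (Fu *et al.*, 2026, Theorem 5.1). *For three rows with any feasible margins, the chain that resamples a uniformly chosen pair has spectral gap at least $1/3$.* Hence $\Gamma_T:=H_T^2-H_T\succeq0$ for every triple $T$.

**Two-row spectrum** (Diaconis and Shahshahani, 1987). *Let $L_\theta$ be the part of $L$ that switches within $\theta$. On a fibre with more than one element, its spectral gap is $D_\theta=|R_i\triangle R_k|\ge2$.* Hence $L\succeq2H$.

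Following Caputo (2008) and Fu *et al.* (2026), expand the square:

$$\|H_Su\|^2=\sum_{\theta\subset S}\|\Pi_\theta u\|^2+\sum_{T\subset S}\langle u,\Gamma_Tu\rangle+\sum_{\substack{\theta,\theta'\subset S\\ \theta\cap\theta'=\emptyset}}\|\Pi_{\theta'}\Pi_\theta u\|^2.\tag{S1}$$

The last sum is over ordered pairs. Every term is non-negative. In particular, $H^2\succeq H$ and $\lambda\ge2$.

### S2 Proof of Theorem 1(a)

Transposition preserves $L$. In this section we may therefore define $\mathcal V_q$ using rows.

**Lemma 1.** *For any margins with $w\ge3$ rows, and functions $g_i$ of row $i$,*
$$\operatorname{Var}\Big(\sum_ig_i\Big)\le2\sum_i\operatorname{Var}g_i.$$

*Proof.* Assume that the $g_i$ are centred. Put $f=\sum_i g_i$ and $f_i=\mathbb E[f\mid R_i]$, and solve $Hu=f$. Write $H_{-i}$ for $H_S$ with only row $i$ omitted from $S$.

We have $\sum_iH_{-i}u=(w-2)f$, and $H_{-i}u$ is orthogonal to all functions of $R_i$. Each term of (S1) avoids at most $w-2$ rows, so $\sum_i\|H_{-i}u\|^2\le(w-2)\|f\|^2$. Therefore

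$$(w-2)\|f\|^2=\sum_i\langle f-f_i,H_{-i}u\rangle\le\Big(\sum_i\|f-f_i\|^2\Big)^{1/2}\sqrt{w-2}\,\|f\|.$$

This gives $\sum_i\|f_i\|^2\le2\|f\|^2$. Now apply Cauchy–Schwarz to $\|f\|^2=\sum_i\langle f_i,g_i\rangle$. ∎

The next proof is a subspace version of the level-by-level comparison of Alev and Lau (2020). Miao and Yin (2026) prove approximation inequalities of the same form for Glauber dynamics.

**Proposition 1.** *Inequality (3) holds for all margins and all $f$.*

*Proof.* Any $m-1$ rows determine the matrix, so assume $q\le m-2$.

Let $\mathcal H_k$ consist of families $g=(g_S)_{|S|=k}$, where $g_S$ depends only on the rows in $S$. Its squared norm is the average of $\|g_S\|^2$. Define the contraction $U_k:\mathcal H_{k-1}\to\mathcal H_k$ by

$$(U_kg)_S=\frac1k\sum_{i\in S}g_{S\setminus\{i\}}.$$

Let $g\in\mathcal H_k$ with $k\le m-2$. Choose $S$ of size $k-1$, condition on its rows, and write $g_i=g_{S\cup\{i\}}$ for the $w=m-k+1$ remaining indices. Let $v_1$ be the average conditional variance of the $g_i$. Let $v_2$ be the variance of their conditional means over a uniform $i$. By Lemma 1, conditionally,

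$$\frac1{2w(w-1)}\sum_{i\ne j}\mathbb E(g_i-g_j)^2\ge\Big(1-\frac1{w-1}\Big)v_1+\frac w{w-1}v_2.$$

Averaged over $S$ and its rows, the left side is $\frac{k+1}k(\|g\|^2-\|U_{k+1}g\|^2)$. The average of $v_1+v_2$ is $\|g\|^2-\|U_k^*g\|^2$. Hence

$$I-U_{k+1}^*U_{k+1}\succeq\frac k{k+1}\cdot\frac{m-k-1}{m-k}\,(I-U_kU_k^*).\tag{S2}$$

Put $\mathcal W_k=U_k\cdots U_{q+1}\mathcal H_q$. We claim that, for $q+1\le k\le m-1$,

$$\|g\|^2-\|U_k^*g\|^2\ge\alpha_k\operatorname{dist}(g,\mathcal W_k)^2,\qquad\alpha_k=\frac{(q+1)(m-k)}{k(m-q-1)}.\tag{S3}$$

For $k=q+1$ this holds because $U_k$ is a contraction with range $\mathcal W_k$.

Suppose it holds for $k$, and abbreviate $U=U_{k+1}$ and $\alpha=\alpha_{k+1}$. By (S2), every $z\in\mathcal H_k$ satisfies

$$\|z\|^2-\|Uz\|^2\ge\alpha\operatorname{dist}(z,\mathcal W_k)^2.\tag{S4}$$

For $g\in\mathcal H_{k+1}$ take $z=U^*g$, and let $z'$ be its component orthogonal to $\mathcal W_k$. Applying (S4) to $z'$ gives $\|Uz'\|^2\le(1-\alpha)\|z'\|^2$. Thus

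$$\operatorname{dist}(g,\mathcal W_{k+1})\le\|g-Uz\|+\sqrt{1-\alpha}\,\|z'\|.$$

Cauchy–Schwarz and (S4) now give

$$\alpha\operatorname{dist}(g,\mathcal W_{k+1})^2\le\|g-Uz\|^2+\alpha\|z'\|^2\le\|g-Uz\|^2+\|z\|^2-\|Uz\|^2=\|g\|^2-\|U^*g\|^2.$$

This proves (S3).

Apply (S3) with $k=m-1$ and every $g_S=f$. Its left side is $\langle f,Hf\rangle/\binom m2$. Every component of a member of $\mathcal W_{m-1}$ lies in $\mathcal V_q$. Consequently $2\langle f,Hf\rangle\ge(q+1)\operatorname{dist}(f,\mathcal V_q)^2$, and $L\succeq2H$ finishes the proof. ∎

To deduce Theorem 1(a), suppose that $t_{\rm rel}>4\kappa/(q+1)$. Let $f$ be a unit eigenfunction for $\lambda$, and let $g$ be its projection onto $\mathcal V_q$. Then $g$ is centred, and (3) gives $\langle g,f\rangle=\|g\|^2\ge3/4$. It follows that $\rho_g(t_{\rm rel}/2)\ge\frac34e^{-1/2}>1/e$. Thus $t_q\ge t_{\rm rel}/2$. ∎

### S3 Proof of Theorem 1(b) and (c)

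We use a flow representation of matrices near a staircase, as in the study of half-graphs by Erdős *et al.* (2021).

Put $K=2q$ and take classes of nodes $V_0,\dots,V_{K+1}$. The two end classes have two nodes each, and the other classes have $h$. Even classes consist of columns and odd classes of rows. Let $X^0$ have a one at a row of $V_a$ and a column of $V_b$ exactly when $b<a$. Our margins are those of $X^0$, reduced by one at each of the four end nodes. Their total is the stated $M$.

Represent each cell where $X$ differs from $X^0$ by an arc from its lower class to its higher class. A row sum changes by out-degree minus in-degree, and a column sum by the negative of this quantity. Hence $X\in\Omega$ exactly when its arcs form two arc-disjoint increasing paths, joining the two nodes of $V_0$ to the two nodes of $V_{K+1}$.

Call $X$ *regular* if both paths visit every class and share no node. A regular matrix is specified by an ordered pair of distinct nodes in each internal class, together with a sign $\sigma=\pm1$ recording the matching of endpoints. Write $\Omega_0=\Omega_+\cup\Omega_-$ for the regular matrices, and set $\sigma=0$ elsewhere.

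A switch changes the flow around a four-cycle. There are no directed cycles, so it does one of the following:

1. It replaces $u\to v\to w$ by $u\to v'\to w$.
2. It replaces a three-arc path by one arc, or conversely.
3. It replaces $u\to v$ and $u'\to v'$ by $u\to v'$ and $u'\to v$.

At a regular matrix, call a switch of type 1 *local* if $v'$ is unused. Local switches preserve $\Omega_+$ and $\Omega_-$. There are $2K$ other switches of type 1, $2(K-1)$ of type 2 and $K+1$ of type 3. These total less than $6K$. Since $\sigma$ is centred,

$$\lambda\le\langle\sigma,L\sigma\rangle/\|\sigma\|^2\le24K=48q.$$

**Lemma 2.** *Let $\mathcal F$ be the span of the indicators of $\Omega_+$ and $\Omega_-$. Then*

$$\operatorname{dist}(f,\mathcal F)^2\le\frac{3\langle f,Lf\rangle+28K\|f\|^2}{h-2}.$$

*In particular, $\pi(\Omega\setminus\Omega_0)\le28K/(h-2)$.*

*Proof.* Assign to each irregular matrix $h-2$ neighbours that use more nodes. If an arc skips classes, insert unused nodes from the first two skipped classes. Otherwise the paths share a node, and we move one path to an unused node of that class.

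Each matrix is assigned at most $14K$ times. Indeed, it has at most $8(K+1)$ three-arc paths to shorten and at most $2K$ nodes to move back. Summing $f(X)^2\le2(f(X)-f(Y))^2+2f(Y)^2$ over the assignments gives

$$(h-2)\|f1_{\Omega\setminus\Omega_0}\|^2\le2\langle f,Lf\rangle+28K\|f\|^2.$$

On each of $\Omega_\pm$, the local switches form a product of $K$ chains on ordered pairs of distinct nodes. Each factor has Laplacian $(h-1)(2I-E_1-E_2)$, where $E_a$ is conditional expectation given coordinate $a$. The maximal correlation of the two coordinates is $1/(h-1)$. So each factor, and hence the product, has gap at least $h-2$. The regular matrices therefore contribute at most $\langle f,Lf\rangle/(h-2)$ to the squared distance.

For the last assertion, take $f=1$. ∎

**Lemma 3.** *Any $q$ columns have the same joint law on $\Omega_+$ and $\Omega_-$.*

*Proof.* There are $2q+1$ pairs of consecutive classes, and each column meets at most two of them. Some pair therefore contains none of the chosen columns. The type 3 switch between those classes is a bijection from $\Omega_+$ to $\Omega_-$ that fixes all the chosen columns. ∎

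Let $g\in\mathcal V_q$ be centred with norm one, and put $\varepsilon=28K/(h-2)\le1/2$. By Lemma 3, $g$ is orthogonal to $\sigma$. Since $g$ is centred, $|\langle g,1_{\Omega_0}\rangle|\le\sqrt\varepsilon$. Its projection onto $\mathcal F$ thus has squared norm at most $2\varepsilon$.

Let $f$ be the projection of $g$ onto the eigenspaces of $L$ with eigenvalue at most $x$. Lemma 2 gives

$$\|f\|^2=\langle g,f\rangle\le\Big(\sqrt{2\varepsilon}+\sqrt{3x/(h-2)+\varepsilon}\Big)\|f\|.$$

So the spectral measure of $g$ gives $[0,x]$ mass at most $(6x+168K)/(h-2)$. Integrating against $(k/\kappa)e^{-kx/\kappa}\,dx$ yields

$$\rho_g(k)\le\frac{6\kappa/k+168K}{h-2}.$$

As $h-2\ge1000K$, this is less than $1/e$ at $k=36\kappa/(h-2)$. Part (b) follows.

For (c), start in $\Omega_+$. Except with probability $6Kk/\kappa$, the chain agrees with the product chain of local switches and stays in $\Omega_+$. Since $\pi(\Omega_+)\le1/2$, this gives the lower bound.

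Each factor of the product chain has fewer than $h^2$ states. The product is therefore within $Khe^{-(h-2)k/\kappa}$ of uniform on $\Omega_+$. Lemmas 2 and 3 give the upper bound. ∎

### S4 Proof of Theorem 2

Call a row *ordinary* if it equals $\{1,2\}$. At a row permutation of $G$, an ordinary row and a non-ordinary row admit exactly one switch, which exchanges the two rows. All other switches involve one of the $s^2$ pairs of types $\{2,3\}$ and $\{1,4\}$. Each such pair admits four.

Compare the chain with a shuffle in which each pair of rows is exchanged with probability $1/\kappa$ per step. They can be coupled to agree for $k$ steps except with probability $5s^2k/\kappa=o(1)$. The shuffle preserves coverage, so the $P$-value computed from $G^{(k)}$ tends to one.

Genes 1 and 3 cover every sample exactly when their columns are complementary. Columns 2 and 4 are then also complementary, so there are $\binom ms^2$ such matrices. Counting only the matrices without a row $\{3,4\}$ gives $|\Omega|\ge\binom m{2s}\binom{2s}s^2$. The exact $P$-value is therefore at most

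$$\frac{\binom ms}{\binom{m-s}s\binom{2s}s}=\frac{1+o(1)}{\binom{2s}s}\le2^{-s}.$$

This proves (b).

Under $\pi$, the expected number of rows $\{3,4\}$ is at most $s^2/(m-2s)=o(1)$. To see this, replace such a row and an ordinary row by $\{1,3\}$ and $\{2,4\}$. There are at least $m-2s$ choices of the ordinary row, and each resulting matrix arises in at most $s^2$ ways.

By symmetry, a given row is non-ordinary under $\pi$ with probability at most $2s/m$. Under the shuffle, that probability is at most

$$\frac{2s}m+\Big(1-\frac m\kappa\Big)^k\le\frac{2s+1}m .$$

For each pair of matrices in (a), the two sets of non-ordinary rows are consequently disjoint with probability $1-o(1)$, and neither matrix has a row $\{3,4\}$. The matrices then share exactly $M-4s$ ones. This gives the stated Jaccard index. ∎

### S5 Proof of Theorem 3

For a set $C$ of rows and a set $U$ of columns, define

$$\operatorname{def}(C,U)=\#\{\text{zeros in }C\times U\}+\#\{\text{ones in }C^c\times U^c\}.$$

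This equals $M+|C||U|-\sum_{i\in C}r_i-\sum_{j\in U}c_j$, so it is constant on $\Omega$. Its minimum over $|C|\le c_1$ and $|U|\le r_1$ is $\tau$.

**Part (b).** Choose a minimizing $C,U$. Fill the zeros of $C\times U$ and delete the ones of $C^c\times U^c$. If a row sum now exceeds $r_1$, delete its excess outside $U$. Treat the columns in the same way. This changes at most $3\tau$ entries.

Append two rows $C'$ with ones on $U$, and two columns $U'$ with ones on $C$. Put an identity matrix on $C'\times U'$. Both $\operatorname{def}(C\cup C',U)$ and $\operatorname{def}(C,U\cup U')$ vanish. All new entries outside $C'\times U'$ are therefore fixed by the margins.

Exactly one switch changes that $2\times2$ block, so its sign is an eigenfunction with eigenvalue 2. Since $\lambda\ge2$ always, (b) follows.

**The lower bound in (a).** Take a non-constant entry $f=X_{ij}$ with mean $p$. If $p\le1/2$, then $\langle f,Lf\rangle\le pM\le2M\operatorname{Var}f$.

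If every non-constant entry has mean above $1/2$, there are fewer than $2M$ such entries. A switch through a zero is determined by the opposite entry, so $\langle f,Lf\rangle\le2M(1-p)\le4M\operatorname{Var}f$. In either case $\lambda\le4M$.

**The upper bound in (a).** Constants implied by $\lesssim$ and $\gtrsim$ depend only on $\delta$. We may assume that $\delta\le1$, that $r_1\ge c_1$ by transposition, and that $M$ is large because $\lambda\ge2$. Put $\mu=\delta/20$.

Call a column set *small* if it is a union of at most $r_1$ columns and further columns whose sums total at most $\mu M$. Define small row sets using $c_1$. Then

$$\operatorname{def}(C,U)\ge(\delta-2\mu)M\qquad\text{for small }C,U.\tag{S5}$$

Any set of at most $(1+\mu)r_1$ columns is small, since each column beyond the $r_1$ heaviest has sum at most $M/r_1$. The analogous statement holds for rows. If $r_1<3/\mu$, every set of at most $2r_1+3$ columns is small, because $M$ is large. In all cases, sets of at most $r_1+3$ columns are small.

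Call $\theta=\{i,k\}$ *balanced* if $r_1\ge3/\mu$ and both $|R_i\setminus R_k|$ and $|R_k\setminus R_i|$ exceed $\mu r_1$. Put $U_\theta=R_i\cap R_k$ for a balanced pair, and $U_\theta=R_i\cup R_k$ otherwise. This set is small and constant on each fibre.

For a row set $S$ write $\omega_S=\max_{i\in S}r_i$, and define

$$A=\sum_\theta\omega_\theta\Pi_\theta.$$

We first compare $A$ with $L$ and then bound the gap of $A$.

**Lemma 4.** $\langle f,Af\rangle\lesssim\langle f,Lf\rangle$.

*Proof.* On a non-trivial fibre, $\omega\Pi_\theta\preceq(\omega/D)L_\theta$, where $\omega=\omega_\theta$ and $D=D_\theta$. We need only treat fibres with $D<\mu\omega/4$.

Let $\theta=\{i,k\}$ with $r_i=\omega$. Put $U=R_i\cup R_k$ and $C=\{l:|U\setminus R_l|\le\mu\omega/2\}$. Counting ones in $C\times R_i$ gives $|C|(1-\mu/2)\omega\le\min(c_1\omega,M)$. Hence $C$ and $U$ are small, and $C\times U$ has at most $\mu M$ zeros.

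By (S5), there are at least $\delta M/2$ ones $(l,y)$ in $C^c\times U^c$. Each can be switched with at least $\mu\omega/4$ ones $(i,z)$ having $z\in(R_i\cap R_k)\setminus R_l$. We obtain $\gtrsim\omega M$ switches $s'$. Each raises $D$ by two and commutes with every available switch $s$ within $\theta$.

Write $\nabla_sf(X)=f(X^s)-f(X)$. Then

$$\nabla_sf(X)^2\le3\big[\nabla_{s'}f(X)^2+\nabla_sf(X^{s'})^2+\nabla_{s'}f(X^s)^2\big].$$

Multiply by $\omega/D$, average over $s'$, and sum over $X,\theta,s$. Each occurrence on the right has coefficient $\lesssim1/(MD)$.

A given middle term occurs at most $(D+2)M$ times. Indeed, undoing $s'$ requires a column in the new symmetric difference and one further entry equal to one.

For a given first or third term, there are two choices of $i$. For each $k$ there are at most $D^2$ choices of $s$. Since $D\le r_k$, the total coefficient is $\lesssim\sum_kr_k/M=1$. Every switch thus receives bounded total weight. ∎

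Next we strengthen the three-row inequality. For $\theta=\{i,k\}$ and $l\notin\theta$, let $Z=(R_i\triangle R_k)\setminus R_l$. Let $E_{\theta,l}$ average over permutations of the columns of $Z$ within the rows $\theta$. Put

$$w_{\theta,l}=|R_l\setminus U_\theta|\cdot1\{\theta\text{ is unbalanced or }|Z|\ge3\}.$$

**Lemma 5.** *For $T=\theta\cup\{l\}$ and every $u$,*
$$\omega_T\langle u,\Gamma_Tu\rangle\gtrsim\langle u,w_{\theta,l}(I-E_{\theta,l})u\rangle.$$

*Proof.* Condition on the rows outside $T$. Let $P$ and $Q$ be the columns with, respectively, one and two ones in $T$. Both have size at most $3\omega_T$. We may assume $|P|\ge2$. For $x\in T$, put $a_x=|P\cap R_x|$ and $b_x=|Q\setminus R_x|$.

Permutations of $P$ within $T$ commute with all three projections. They also preserve $\eta=w_{\theta,l}/\omega_T\le1$, which is constant on the fibres of $\theta$.

Suppose that $f$ changes sign when two columns $j,j'\in P$ are exchanged. Then $f$ vanishes unless their ones lie in different rows. Let $I_x$ be the event that row $x$ contains exactly one of them. Outside $I_x$ we have $\mathbb E[f\mid R_x]=0$. With $e_x=1_{I_x}(f-\mathbb E[f\mid R_x])$, it follows that

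$$\langle f,(H_T-I)f\rangle=\sum_{x\in T}\|e_x\|^2=:\mathcal S.$$

If $X,Y\in I_x$ agree in row $x$, then $f(X)-f(Y)=e_x(X)-e_x(Y)$.

Let $O=I_i\cap I_k$. For $X\in O$ and $y\in P\cap R_l$, exchange in turn the columns $(j',y)$, $(j,y)$ and $(j',y)$. Each exchange fixes a row containing exactly one of $j,j'$. Their product exchanges $j,j'$ and changes the sign of $f$. Thus, for each fixed $y$,

$$\mathbb E[f^21_O1\{y\in R_l\}]\lesssim\mathcal S.\tag{S6}$$

Now fix $y\in P\setminus\{j,j'\}$ and $z\in Q$. If $X\in O$ has $y\in R_k$ and $z\notin R_k$, switch these columns between rows $k$ and $l$. This injective map fixes row $i$ and leads into the event in (S6). Hence

$$\mathbb E[f^21_O1\{y\in R_k,\ z\notin R_k\}]\lesssim\mathcal S.$$

The same holds with $i$ in place of $k$. Summing over the columns gives

$$\mathbb E\Big[f^21_O\Big(\frac{a_l}{|P|}+\frac{\Xi}{|P|\omega_T}\Big)\Big]\lesssim\mathcal S,\qquad\Xi=(a_i-1)b_i+(a_k-1)b_k.\tag{S7}$$

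We claim that the weight in (S7) is $\gtrsim\eta$ on $O$. For an unbalanced pair, $\eta=a_l/\omega_T\le3a_l/|P|$.

For a balanced pair with $|Z|\ge3$, we have $\eta=(a_l+b_i+b_k)/\omega_T$ and $|P|=|Z|+a_l$. The claim is immediate if $a_l\ge|Z|$. Otherwise $|P|\le6(|Z|-2)$, and we expand

$$(a_i-1+b_k)(a_k-1+b_i)(a_i+a_k-2)(b_i+b_k)$$

in the four variables $a_i-1$, $a_k-1$, $b_i$, $b_k$. Each of the 16 monomials contains one of the two terms of $\Xi$, so the product is at most $16r_1^2\Xi$. Its first two factors are $|R_i\setminus R_k|-1$ and $|R_k\setminus R_i|-1$, each at least $\mu r_1/2$. The third is $|Z|-2$. Therefore $\Xi\gtrsim|P|(b_i+b_k)$, proving the claim.

Since $\langle f,\eta\Pi_\theta f\rangle\le\mathbb E[\eta f^21_O]+\|e_l\|^2$, there is $\gamma=\gamma(\delta)>0$ such that $H_T-I-\gamma\eta\Pi_\theta$ is non-negative on each of these antisymmetric spaces. The operator preserves each space, so it is non-negative on their sum $\mathcal K$. This sum is the orthogonal complement of the functions invariant under permutations of $P$.

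Use $\Gamma_T\succeq H_T-I$ on $\mathcal K$ and $\Gamma_T\succeq0$ on its complement. We obtain $\Gamma_T\succeq\gamma\eta\Pi_\theta\Pi_{\mathcal K}$, where $\Pi_{\mathcal K}$ is the projection onto $\mathcal K$. Finally, the projection $I-E_{\theta,l}$ commutes with $\eta$, and its range lies in both $\mathcal K$ and the range of $\Pi_\theta$. ∎

The weights in Lemma 5 may vanish at particular matrices. The next two lemmas show that boundedly many random switches restore a positive fraction of them. Put $\varepsilon=\delta/12$.

**Lemma 6.** *Suppose that a submatrix has $\operatorname{def}(C,R)\ge\delta M/2$ for all $C\subset C_0$ and $R\subset U$. All counts and complements are taken in the submatrix. Then there are column sets $U^c=W_0\subset\dots\subset W_p$, with $p\le8/\delta+1$, such that*

*(i) $C_0^c\times W_p$ holds at least $\delta M/8$ ones;*

*(ii) for $y\in W_{a+1}\setminus W_a$, the rows with a zero in column $y$ hold at least $\varepsilon^2M$ ones in $W_a$.*

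*Proof.* Obtain $W_{a+1}$ by adding every column with the property in (ii). Put $R=W_{a+1}^c$ and $n_l=|R_l\cap W_a|$.

If $R$ is non-empty, choose $y_0\in R$ with at most $M/|R|$ ones, and let

$$C=\{l\in C_0:\ X_{ly_0}=1,\ n_l>\varepsilon|R|\}.$$

Since $\sum_{y\in R}\sum_{l:X_{ly}=0}n_l\le\varepsilon^2M|R|$, the block $C\times R$ has at most $\varepsilon M$ zeros. The block $(C_0\setminus C)\times W_a$ has at most $\varepsilon^2M+\varepsilon M$ ones. If $R$ is empty, both bounds hold with $C=C_0$.

The hypothesis now forces at least $\delta M/8$ ones into either $C_0^c\times W_{a+1}$ or the columns $W_{a+1}\setminus W_a$. The second alternative occurs at most $8/\delta$ times. ∎

**Lemma 7.** *Condition on the two rows of a pair $\theta$ with $\omega_\theta\le\mu M$. Let $U$ be small, let $J\subset U$ have at most three columns, and put*
$$V(X)=\sum_{l\notin\theta:\ R_l\cap J=\emptyset}|R_l\setminus U|.$$
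*Every function $g$ on the conditional space satisfies*
$$\langle g,Vg\rangle+\sum_{\theta'\cap\theta=\emptyset}\omega_{\theta'}\|\Pi_{\theta'}g\|^2\gtrsim M\|g\|^2.$$

*Proof.* Call row $l$ *light* if $r_lc_1\le M/\mu$. At most $\mu c_1$ rows are not light.

Attach two tags independently to uniformly chosen ones of $X$. When a switch moves a tagged one, the tag follows it within its row. At each step choose uniformly among the following moves, of which there are at most eight. Any switch that is unavailable or involves a row of $\theta$ is omitted.

- Redraw the second tag uniformly.
- Move a specified tag to a uniform one in its own row.
- Switch a specified tag with a uniform one of the matrix.
- For a specified $j\in J$: if the first tag is in a light row $l$, switch $(l,j)$ with the second tag. Then redraw the second tag.

The first three kinds of move preserve the uniform law on tagged matrices. For the last kind, a completed switch can be undone in at most $c_1r_l\le M/\mu$ ways, and each outcome of the redraw has probability $1/M$. Thus a step increases the maximum density by at most a factor $1+1/\mu$.

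*Moving one tag.* Suppose that Lemma 6 applies to a submatrix avoiding $\theta$, and that all its rows outside $C_0$ are light. A uniform tag lies in $C_0^c\times W_p$ with probability at least $\delta/8$.

Suppose the tag is at $(l,y)$ with $y\in W_{a+1}\setminus W_a$. If $|R_l\cap W_a|\ge\varepsilon^2M/(2c_1)$, a move within its row puts it in $W_a$ with probability at least $\varepsilon^2\mu/2$. Otherwise the columns of $R_l\cap W_a$ hold fewer than $\varepsilon^2M/2$ ones. Property (ii) then supplies at least $\varepsilon^2M/2$ switching partners in $W_a$.

These options remain available as the index decreases. Earlier switches have not changed $W_a$, and have changed column $y$ only by moving a one into row $l$. Hence boundedly many moves inside the submatrix bring the tag to $C_0^c\times U^c$ with probability $\gtrsim1$.

*Producing a one counted by $V$.* First delete the rows $\theta$ and let $C_0$ be the non-light rows. By (S5), Lemma 6 applies. We can therefore move the first tag to a light row $l\notin\theta$ and a column outside $U$.

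Next treat each $j\in J\cap R_l$ in turn. Delete the rows $\theta\cup\{l\}$ and the column $j$. Let $C_0$ consist of the remaining rows that are non-light or contain $j$. Use $(R_l\cup J)\setminus\{j\}$ as the column set in Lemma 6.

To check its hypothesis, apply (S5) to $C\cup\{l\}$ and $R\cup\{j\}$. The deleted rows and column contribute at most $2\mu M+3+\mu c_1$, leaving at least $\delta M/2$.

Redraw the second tag and move it as above. It ends in a row lacking $j$ and a column outside $R_l\cup J$. The last kind of move now removes $j$ from row $l$, without adding a member of $J$ or disturbing the first tag.

Pad the procedure with redraws to a fixed length $\ell=\ell(\delta)$. From every initial matrix, with probability $\gtrsim1$, the first tag at time $\ell$ is counted by $V$. Call this event $\mathcal A$.

*The inequality.* Start from the uniform law. All densities up to time $\ell$ are $\lesssim1$, and

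$$\|g\|^2\lesssim\mathbb E[g(X_0)^21_{\mathcal A}]\lesssim\mathbb E[g(X_\ell)^21_{\mathcal A}]+\sum_{t<\ell}\mathbb E\big(g(X_{t+1})-g(X_t)\big)^2.$$

The first term on the right is $\lesssim\langle g,Vg\rangle/M$.

A switch within $\theta'$ changes $g$ and $\Pi_{\theta'}g$ by the same amount. Both before and after it, a tag lies in a row of $\theta'$. Under the uniform law, this last event has probability at most $4\omega_{\theta'}/M$, given the matrix. Each remaining term is therefore $\lesssim M^{-1}\sum_{\theta'}\omega_{\theta'}\|\Pi_{\theta'}g\|^2$. ∎

**Proposition 2.** *The smallest positive eigenvalue of $A$ is $\gtrsim M$.*

*Proof.* Put $S_x=\{i:r_i<x\}$, so that $A=\sum_{x=1}^{r_1}(H-H_{S_x})$. For every $S$,

$$2\langle(H-H_S)u,Hu\rangle\ge\|Hu\|^2-\|H_Su\|^2.$$

Sum over $x$ and use (S1). This gives

$$2\langle Au,Hu\rangle\ge\sum_\theta\Big[\omega_\theta\|\Pi_\theta u\|^2+\frac13\sum_{T\supset\theta}\omega_T\langle u,\Gamma_Tu\rangle+\sum_{\theta'\cap\theta=\emptyset}\omega_{\theta'}\|\Pi_{\theta'}\Pi_\theta u\|^2\Big].\tag{S8}$$

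We show that each bracket is $\gtrsim M\|\Pi_\theta u\|^2$. This is immediate if $\omega_\theta>\mu M$, so assume otherwise.

Set $v=L_\theta^{-1/2}\Pi_\theta u$. For each pair of columns, let $g_{jj'}=\nabla_sv/\sqrt2$ when the switch $s$ on rows $\theta$ and columns $j,j'$ is available. Let $g_{jj'}=0$ otherwise. Operations on disjoint row pairs commute, so

$$\sum_{j<j'}\|g_{jj'}\|^2=\|\Pi_\theta u\|^2,\qquad\sum_{j<j'}\|\Pi_{\theta'}g_{jj'}\|^2=\|\Pi_{\theta'}\Pi_\theta u\|^2.$$

On a fibre, $L_\theta$ commutes with $E_{\theta,l}$. The part $L_Z$ of $L_\theta$ that switches within $Z$ satisfies $0\preceq L_Z\preceq L_\theta$ and $L_ZE_{\theta,l}=0$. Hence $\langle v,L_Zv\rangle\le\langle u,(I-E_{\theta,l})u\rangle$ on each fibre. Lemma 5 therefore gives

$$\sum_{T\supset\theta}\omega_T\langle u,\Gamma_Tu\rangle\gtrsim\sum_{j<j'}\mathbb E\Big[g_{jj'}^2\sum_{l\notin\theta}w_{\theta,l}1\{j,j'\notin R_l\}\Big].$$

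Condition on the two rows of $\theta$, and consider $j,j'$ for which the switch is available. Let $J=\{j,j'\}$, with a third column of $R_i\triangle R_k$ added if $\theta$ is balanced. The set $U=U_\theta\cup J$ is small, and the inner sum is at least the function $V$ of Lemma 7.

Apply that lemma to each $g_{jj'}$, sum over $j<j'$, and average over the two rows. This proves the bound on the bracket.

Thus (S8) gives $\langle Au,Hu\rangle\gtrsim M\langle u,Hu\rangle$. Take $u$ to be a non-constant eigenfunction of $A$ and divide by $\langle u,Hu\rangle>0$. ∎

The kernel of $A$ consists of the constants. Proposition 2 and Lemma 4 give $\lambda\gtrsim M$, which completes the proof of Theorem 3. ∎

## REFERENCES

Alev,V.L. and Lau,L.C. (2020) Improved analysis of higher order random walks and applications. In: *Proc. 52nd ACM Symposium on Theory of Computing*.

Bhatnagar,N., Bogdanov,A. and Mossel,E. (2011) The computational complexity of estimating MCMC convergence time. In: *Proc. APPROX-RANDOM*.

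Caputo,P. (2008) On the spectral gap of the Kac walk and other binary collision processes. *ALEA*, **4**, 205–222.

Ciriello,G. *et al.* (2012) Mutual exclusivity analysis identifies oncogenic network modules. *Genome Res.*, **22**, 398–406.

Diaconis,P. and Shahshahani,M. (1987) Time to reach stationarity in the Bernoulli–Laplace diffusion model. *SIAM J. Math. Anal.*, **18**, 208–218.

Dutta,U., Fosdick,B.K. and Clauset,A. (2021) Sampling random graphs with specified degree sequences. arXiv:2105.12120.

Erdős,P.L. *et al.* (2021) Half-graphs, other non-stable degree sequences, and the switch Markov chain. *Electron. J. Combin.*, **28**; arXiv:1909.02308.

Fu,W., Qin,Q. and Wang,G. (2026) Spectral gap for the binary fixed-margin swap chain. arXiv:2606.22636.

Gobbi,A. *et al.* (2014) Fast randomization of large genomic datasets while preserving alteration counts. *Bioinformatics*, **30**, i617–i623.

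Kannan,R., Tetali,P. and Vempala,S. (1999) Simple Markov-chain algorithms for generating bipartite graphs and tournaments. *Random Struct. Algorithms*, **14**, 293–308.

Miao,T. and Yin,Y. (2026) Sampling matchings in near-linear time. arXiv:2609.21936.

Milo,R. *et al.* (2003) On the uniform generation of random graphs with prescribed degree sequences. arXiv:cond-mat/0312028.

Ray,J., Pinar,A. and Seshadhri,C. (2012) Are we there yet? When to stop a Markov chain while generating random graphs. In: *Algorithms and Models for the Web Graph*, LNCS 7323, pp. 153–164.

Robertson,S.J. (2026) Mixing times of switch chains via high-dimensional expansion. arXiv:2610.09506.

Ryser,H.J. (1957) Combinatorial properties of matrices of zeros and ones. *Canad. J. Math.*, **9**, 371–377.

Ryser,H.J. (1960) Traces of matrices of zeros and ones. *Canad. J. Math.*, **12**, 463–476.

Smola,D.M. (2026) MCMC can see can't see. arXiv:2610.20020.

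Stanton,I. and Pinar,A. (2012) Constructing and sampling graphs with a prescribed joint degree distribution. *J. Exp. Algorithmics*, **17**.

Tikhomirov,K. and Youssef,P. (2023) Sharp Poincaré and log-Sobolev inequalities for the switch chain on regular bipartite graphs. *Probab. Theory Relat. Fields*, **185**, 89–184.
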